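# Model Aggregation in Polynomial Time at Logarithmic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing whether a partition of a factored Markov decision process (MDP) is ε-homogeneous is $\mathrm{coNP}^{\mathrm{PP}}$-hard. We show that the value estimates provided by a good partition can be obtained without testing it or knowing it. A partition has *width* $d$ if each block is a union of conjunctions of at most $d$ literals or parity constraints. We give a randomized algorithm whose value estimates lie within $\eta$ of the value interval of *every* bounded interval MDP built on a partition of width $d$. It runs in time polynomial in the size of the factored MDP, the effective horizon, $1/\eta$ and $2^d$, with no restriction on the dependencies among fluents.

In particular, a near-optimal policy can be found in polynomial time whenever the optimal value function alone is a decision tree of logarithmic depth. If all conditional probabilities are bounded away from 0 and 1 by a constant, polynomial size can replace logarithmic depth. Without such noise it cannot, unless NP = RP.

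When a $k$-block ε-homogeneous partition of logarithmic width exists, we also construct, in polynomial time, an aggregate model with intervals of length at most $6k\varepsilon$. Finally, consider noisy networks with bounded degree between time slices. There, every $k$-block ε-homogeneous partition can be replaced by a $3k\varepsilon$-homogeneous one that is determined by the rewards and a decision tree of depth polynomial in $k$ and $\log(1/\varepsilon)$.

## Introduction

A factored MDP describes $2^n$ states by $n$ fluents. The description is small, but planning with it is intractable in general. Model aggregation rests on the hope that most distinctions among the states do not matter. One groups the states into a few blocks with short descriptions and solves the resulting bounded interval MDP (BMDP). This gives an interval containing the optimal value of each original state (Dean & Givan 1997; Dean, Givan, & Leach 1997; Givan, Leach, & Dean 2000).

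Goldsmith and Sloan (2000) showed that checking a proposed partition is $\mathrm{coNP}^{\mathrm{PP}}$-hard, as is finding a smallest one. They gave one tractable case of checking, in which the network is sparse and each block mentions a constant number of fluents. They also asked how the existence of small partitions is related to the localness of the network.

These results leave open the question that motivates aggregation. *If a small, accurate aggregate model exists, can a planner that is not given the model exploit it?* Splitting algorithms and structured dynamic programming do not settle this. Their intermediate partitions may be enormous even when the optimal value function is very simple.

We show that the answer is yes for partitions of logarithmic width. Below, $H$ is the effective horizon.

- In time polynomial in the input, $H$, $1/\eta$ and $2^d$, we compute one function that lies within $\eta$ of the value intervals of all BMDPs of width $d$ simultaneously (Theorem 4). Suppose the optimal value function is a decision tree of depth $d$. Then this yields an $\eta$-optimal policy, even if the rewards, the transitions and the intermediate value functions have no such structure (Corollary 5).
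- In networks with a constant amount of noise, the time is polynomial in the number of conjunctions that describe the partition, however long they are (Corollary 6).
- If there is an ε-homogeneous partition of width $d$ with $k$ blocks, we construct a BMDP with intervals of length at most $6k\varepsilon$. The time is polynomial in the input, $1/\varepsilon$ and $2^d$ (Theorem 7).
- Under standard assumptions, neither the exponential dependence on $d$ nor the noise condition can be removed (Proposition 8).
- In noisy networks with bounded degree between time slices, few blocks already force small width. This holds apart from the description of the rewards, and at the cost of a factor $3k$ in ε (Theorem 10).

The planning algorithm is value iteration with a new fitting step. After each backup, it replaces the value function by a small circuit. On every short conjunction, the circuit stays essentially within the range of the function it replaces. There are about $n^d$ such conjunctions, and the algorithm never enumerates them.

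## Definitions

An MDP is a tuple $M=(\mathcal S,\mathcal A,T,r,\gamma)$, where

- $\mathcal S=\{0,1\}^n$ is the set of states and $\mathcal A$ is an explicitly listed set of actions,
- $T(s,a,t)$ is the probability that action $a$ takes $s$ to $t$, and $T(s,a,U)=\sum_{t\in U}T(s,a,t)$,
- $r(s,a)\in[0,1]$ is the reward, and
- $\gamma\in[0,1)$ is the discount factor, with *effective horizon* $H=1/(1-\gamma)$.

We normalize values to lie in $[0,1]$. For $v:\mathcal S\to\mathbb R$, let

$$Q_v(s,a)=(1-\gamma)r(s,a)+\gamma\sum_tT(s,a,t)v(t),\qquad \mathcal Bv(s)=\max_aQ_v(s,a).$$

The optimal value function $V^*$ is the fixed point of $\mathcal B$. A policy $\pi$ is *$\eta$-optimal* if its value $V^\pi$ is at least $V^*-\eta$ at every state.

### 2TBNs

A *factored MDP* is given by a two-phase temporal Bayes net (2TBN) for each action, together with a circuit for $r$. Each fluent of the next state has a conditional probability that depends on its parents. Parents in the current state are *asynchronous*, and parents in the next state are *synchronous*. The conditional probabilities are binary fractions, given by tables, trees, formulas or circuits.

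We write $|M|$ for the length of this description. Our algorithms use it only to evaluate rewards and to sample successors of states of their choosing.

A 2TBN is *δ-noisy* if all its conditional probabilities lie in $[\delta,1-\delta]$. It has *asynchronous degree* $\Delta\ge 1$ if each node is incident to at most $\Delta$ asynchronous arcs. We assume these properties, for every action, only where we say so.

### Model Reduction

A partition $\Pi$ of $\mathcal S$ is *ε-homogeneous* if any two states $s,s'$ in the same block have the same rewards and satisfy

$$|T(s,a,U)-T(s',a,U)|\le\varepsilon$$

for every action $a$ and every union $U$ of blocks. This is the total variation form of the definition, advocated by Even-Dar and Mansour (2003). Goldsmith and Sloan require the inequality only for single blocks. With $k$ blocks, their condition implies ours with $k\varepsilon$ in place of ε.

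A *BMDP on $\Pi$* specifies intervals that contain $r(s,a)$ and $T(s,a,B)$ for all $s\in A$, for each action $a$ and all blocks $A,B$. Its lower and upper values are the fixed points of the Bellman updates that use, for each action, the worst and the best reward and distribution that the intervals permit. They are the endpoints of its *value interval*.

We will compete with sharper bounds, those of game-based abstraction (Kwiatkowska, Norman, & Parker 2006). For any partition $\Pi$, homogeneous or not, let $\Pi(s)$ be the block of $s$, and put

$$\mathcal B^-v(s)=\min_{s'\in\Pi(s)}\mathcal Bv(s'),\qquad \mathcal B^+v(s)=\max_{s'\in\Pi(s)}\mathcal Bv(s').$$

These operators are monotone contractions in the maximum norm. Their fixed points are constant on blocks and satisfy $0\le V^-_\Pi\le V^*\le V^+_\Pi\le1$. Define

$$\operatorname{err}(\Pi)=\max\bigl(\|V^+_\Pi-V^*\|_\infty,\ \|V^*-V^-_\Pi\|_\infty\bigr).$$

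The following bounds are standard; compare Tsitsiklis and Van Roy (1996) and Dean, Givan, and Leach (1997).

**Proposition 1** *The interval $[V^-_\Pi(s),V^+_\Pi(s)]$ is contained in the value interval of every BMDP on $\Pi$. Moreover, $\operatorname{err}(\Pi)\le\varepsilon H$ if $V^*$ varies by at most ε on each block, or if $\Pi$ is ε-homogeneous.*

**Proof.** On functions that are constant on blocks, the lower update of a BMDP is at most $\mathcal B^-$ and its upper update is at least $\mathcal B^+$. By monotonicity, the fixed points are ordered in the same way.

Suppose $V^*$ varies by at most ε on each block. Then

$$\mathcal B^+(V^*+\varepsilon H)\le V^*+\varepsilon+\gamma\varepsilon H=V^*+\varepsilon H,$$

so $V^+_\Pi\le V^*+\varepsilon H$. The lower bound is symmetric.

Suppose $\Pi$ is ε-homogeneous, and let $\Gamma=\|V_\Pi^+-V_\Pi^-\|_\infty$. For $s,s'$ in one block,

$$\mathcal BV^+_\Pi(s)\le\mathcal BV^+_\Pi(s')+\varepsilon\le\mathcal BV^-_\Pi(s')+\gamma\Gamma+\varepsilon.$$

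Hence $\Gamma\le\gamma\Gamma+\varepsilon$, and $\Gamma\le\varepsilon H$. □

**Representing Partitions** A *cell of codimension $w$* is the nonempty solution set of $w$ independent linear equations in the fluents, modulo 2. A conjunction of literals on $w$ distinct fluents is such a cell; we call it a *subcube*.

Fix $d$. A state $s$ is *covered* by $\Pi$ if there is a cell $C$ of codimension at most $d$ with $s\in C\subseteq\Pi(s)$. The partition has *width $d$* if every state is covered. This is the case if

- each block is described by a formula on $d$ fluents,
- each block is described by a DNF with at most $d$ literals per term, or
- the partition is computed by a decision tree of depth $d$.

A partition of width $d$ has at most $2^d$ blocks. For a general partition, we define its *leakage* to be

$$\lambda_d(\Pi)=\max_{s,a}\ T\bigl(s,a,\{t: t\text{ is not covered}\}\bigr).$$

The leakage is zero when $\Pi$ has width $d$.

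### Relevant Facts About Boolean Functions

For $u\in\{0,1\}^n$, let $\chi_u(x)=(-1)^{u\cdot x}$ and $\hat g(u)=\mathbb E_x[g(x)\chi_u(x)]$, where $x$ is uniform. The Fourier transform of a product is the convolution

$$(\hat g*\hat q)(u)=\sum_{u'}\hat g(u\oplus u')\hat q(u').$$

Parseval's identity says that $\|\hat g\|_2^2=\mathbb E[g^2]$. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, applied coordinatewise to vectors. We use three known results.

**Fourier search** (Goldreich & Levin 1989; Kushilevitz & Mansour 1993). Given query access to $G:\{0,1\}^N\to\{0,1\}$, one can compute a vector $\tilde G$ that satisfies $\|\tilde G-\hat G\|_\infty\le\tau$ with probability at least $1-p$. The time is polynomial in $N$, $1/\tau$ and $\log(1/p)$. The vector has $O(\tau^{-2})$ nonzero entries, each of $O(\log(1/\tau))$ bits.

**The sensitivity theorem.** Suppose that at every input, at most $S$ single-bit changes alter the value of a Boolean function. Then its degree is at most $S^2$ (Huang 2019). By the Nisan–Smolensky bound, it therefore has a decision tree of depth at most $2S^8$ (see Buhrman & de Wolf 2002).

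**Markov's inequality for polynomials.** If a real polynomial of degree at most $b$ has absolute value at most $K$ on an interval of length $l$, then its derivative has absolute value at most $2b^2K/l$ there.

## Fitting All Cells at Once

A fitting step for value iteration must meet two demands. It must be accurate at individual states, since transitions can concentrate on exponentially small sets. It also cannot multiply the error by a constant greater than one, since a backup reduces the error only by the factor $\gamma$.

We begin with a decision problem. A function $g$ is nearly 1, or nearly 0, on some unknown cell through a given state, and it is arbitrary elsewhere. We must tell the two cases apart using only the large Fourier coefficients of $g$. Put

$$D=2^d,\qquad R=(2D+1)(d+4),\qquad \sigma=\frac1{8DR}.$$

The procedure DECODE takes a sparse vector $\tilde g$ and a state $s$.

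1. Set $c(u)=\chi_u(s)\tilde g(u)$. Let $\alpha_0$ be the vector that is 1 at $u=0$ and 0 elsewhere.
2. For $i=0,\dots,R-1$, set $\alpha_{i+1}=(c*\alpha_i-2\sigma)_+$. Reject if this vector has more than $\sigma^{-2}$ nonzero entries.
3. Accept if and only if $\|\alpha_R\|_2^2\ge1/(4D)$.

Each round approximately multiplies a function by $g$, and then discards its negative and small Fourier coefficients. The procedure is deterministic. With exact rational arithmetic, bit lengths grow only additively in each round. Its running time is therefore polynomial in $n$, $D$ and the length of $\tilde g$.

**Lemma 2** *Let $g:\mathcal S\to[0,1]$ and $\|\tilde g-\hat g\|_\infty\le\sigma^2$. Let $C$ be a cell of codimension at most $d$ that contains $s$. If $g\ge1-\sigma^2$ on $C$, then* DECODE *accepts. If $g\le\sigma^2$ on $C$, then it rejects.*

**Proof.** Translating $g$ by $s$ multiplies $\hat g(u)$ by $\chi_u(s)$. So we may assume that $s=0$, that $c=\tilde g$, and that $C$ is a linear subspace. Its orthogonal complement $C^\perp$ has at most $D$ elements.

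For a vector $\alpha$, write $q_\alpha=\sum_u\alpha(u)\chi_u$ and $\alpha(K)=\sum_{u\in K}\alpha(u)$. The mean of $\chi_u$ on $C$ is 1 for $u\in C^\perp$ and 0 otherwise. Therefore

$$\mathbb E_C[q_\alpha]=\alpha(C^\perp),\qquad \mathbb E_C[q_\alpha^2]=\sum_K\alpha(K)^2, \tag{1}$$

where $K$ ranges over the cosets of $C^\perp$.

We first show by induction that $\|\alpha_i\|_2\le1$ and that $\alpha_i$ has at most $\sigma^{-2}$ nonzero entries. Both claims hold for $\alpha_0$. Assume them for $\alpha_i$. By Cauchy–Schwarz, $\|\alpha_i\|_1\le1/\sigma$, and so $|q_{\alpha_i}|\le1/\sigma$ everywhere.

Let $\mu=\hat g*\alpha_i$, so that $q_\mu=g\,q_{\alpha_i}$. Parseval's identity gives $\|\mu\|_2\le\|\alpha_i\|_2$. Also $\|c*\alpha_i-\mu\|_\infty\le\sigma^2\|\alpha_i\|_1\le\sigma$. Thus, coordinatewise,

$$\mu-3\sigma\le\alpha_{i+1}\le(\mu-\sigma)_+. \tag{2}$$

It follows that $\|\alpha_{i+1}\|_2\le\|\mu_+\|_2\le1$. Moreover, $\alpha_{i+1}$ is nonzero only where $\mu>\sigma$, which happens in at most $\sigma^{-2}$ places. This completes the induction. In particular, step 2 never rejects.

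*Suppose $g\ge1-\sigma^2$ on $C$.* By (1),

$$\mu(C^\perp)=\mathbb E_C[g\,q_{\alpha_i}]\ge\mathbb E_C[q_{\alpha_i}]-\sigma=\alpha_i(C^\perp)-\sigma.$$

With (2), this gives $\alpha_{i+1}(C^\perp)\ge\alpha_i(C^\perp)-4D\sigma$. Since $\alpha_0(C^\perp)=1$, we obtain $\alpha_R(C^\perp)\ge1/2$. Cauchy–Schwarz now gives $\|\alpha_R\|_2^2\ge1/(4D)$, and the procedure accepts.

*Suppose $g\le\sigma^2$ on $C$.* Then $|q_\mu|\le\sigma$ on $C$, so (1) gives $\sum_K\mu(K)^2\le\sigma^2$. That is, the positive and negative entries of $\mu$ nearly cancel within the cosets. Since $\mu_+(K)=\mu_-(K)+\mu(K)$ and each coset has at most $D$ elements,

$$\|\mu_+\|_2^2\le\sum_K\mu_+(K)^2\le2\sum_K\mu_-(K)^2+2\sigma^2\le2D\|\mu_-\|_2^2+2\sigma^2.$$

Substituting $\|\mu_-\|_2^2=\|\mu\|_2^2-\|\mu_+\|_2^2$ yields

$$\|\alpha_{i+1}\|_2^2\le\|\mu_+\|_2^2\le\frac{2D\|\alpha_i\|_2^2+2\sigma^2}{2D+1}.$$

After $R$ rounds,

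$$\|\alpha_R\|_2^2\le\Bigl(\frac{2D}{2D+1}\Bigr)^{R}+2\sigma^2\le e^{-(d+4)}+\frac1{32D}<\frac1{4D},$$

and the procedure rejects. □

A *ξ-estimator* for $h:\mathcal S\to[0,1]$ is a function $E(s,\omega)$ of a state and a random bit string $\omega$ such that, for every $s$,

$$\Pr_\omega\bigl[\,|E(s,\omega)-h(s)|>\xi\,\bigr]\le\sigma^2.$$

**Lemma 3** *Given query access to a ξ-estimator for $h$, one can construct a circuit $v:\mathcal S\to[0,1]$ such that, with probability at least $1-p$,*

$$\min_Ch-2\xi\ \le\ v(s)\ \le\ \max_Ch+\xi \tag{3}$$

*for every cell $C$ of codimension at most $d$ and every $s\in C$. The time is polynomial in $n$, $|\omega|$, $2^d$, $1/\xi$ and $\log(1/p)$. The size of the circuit is bounded by a polynomial in $n$, $2^d$ and $1/\xi$ alone.*

**Proof.** For each multiple $\theta$ of $\xi$ in $(0,1]$, let $G_\theta(s,\omega)$ indicate that $E(s,\omega)\ge\theta$. Put $g_\theta(s)=\mathbb E_\omega G_\theta(s,\omega)$. Then $\hat g_\theta(u)=\hat G_\theta(u,0)$. Run Fourier search on each $G_\theta$ with accuracy $\sigma^2$ and failure probability $p\xi$. With probability at least $1-p$, this produces vectors $\tilde g_\theta$ that all satisfy $\|\tilde g_\theta-\hat g_\theta\|_\infty\le\sigma^2$.

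Let $v(s)$ be the largest $\theta$ for which DECODE accepts $(\tilde g_\theta,s)$, or 0 if there is none. The circuit stores only the vectors $\tilde g_\theta$ and never calls $E$. This gives the size bound.

Fix $C$ and $s\in C$. If $\theta\le\min_Ch-\xi$, then $g_\theta\ge1-\sigma^2$ on $C$, so DECODE accepts. If $\theta>\max_Ch+\xi$, then $g_\theta\le\sigma^2$ on $C$, so it rejects. Together with $v\ge0$, these two facts give (3). □

## Planning Without a Partition

We define the problem COMPETITIVE AGGREGATION as follows.

Instance: A factored MDP $M$, an integer $d$, and a rational $\eta\in(0,1)$.

Output: A circuit $v:\mathcal S\to[0,1]$ such that, for *every* partition $\Pi$ and every state $s$ covered by $\Pi$,

$$V^-_\Pi(s)-\eta-H\lambda_d(\Pi)\ \le\ v(s)\ \le\ V^+_\Pi(s)+\eta+H\lambda_d(\Pi). \tag{4}$$

By Proposition 1, such a circuit is within $\eta$ of the value interval of every BMDP on a partition of width $d$, at every state.

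**Theorem 4** COMPETITIVE AGGREGATION *can be solved with probability at least $1-p$ in time polynomial in $|M|$, $H$, $1/\eta$, $2^d$ and $\log(1/p)$.*

**Proof.** Let $\xi=\eta/(4H)$ and $I=\lceil H\ln(2/\eta)\rceil$. Start with $v_0=0$.

Given the circuit $v_i$, estimate each $Q_{v_i}(s,a)$ from $O(\xi^{-2}\log(|\mathcal A|/\sigma))$ sampled successors, and take the maximum over $a$. By Hoeffding's inequality, this is a ξ-estimator for $\mathcal Bv_i$. Apply Lemma 3 with failure probability $p/I$ to obtain $v_{i+1}$. The output is $v_I$.

The bound on the size of $v_{i+1}$ does not depend on the size of $v_i$. So every iteration takes the same polynomial time. With probability at least $1-p$, inequality (3) holds in every iteration. We assume this event, which does not refer to any partition.

Fix $\Pi$ and let $\lambda=\lambda_d(\Pi)$. Let $e_i$ be the least nonnegative number such that $V^-_\Pi-e_i\le v_i\le V^+_\Pi+e_i$ on the covered states. Then $e_0\le1$.

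All the functions involved take values in $[0,1]$. A successor is uncovered with probability at most $\lambda$. Therefore, at *every* state,

$$\mathcal Bv_i\le\mathcal BV^+_\Pi+\gamma(e_i+\lambda)\le V^+_\Pi+\gamma(e_i+\lambda).$$

In the same way, $\mathcal Bv_i\ge V^-_\Pi-\gamma(e_i+\lambda)$.

Now let $s$ be covered, with $s\in C\subseteq\Pi(s)$. Both $V^-_\Pi$ and $V^+_\Pi$ are constant on $C$. Applying (3) to $C$ gives

$$e_{i+1}\le\gamma(e_i+\lambda)+2\xi.$$

Hence $e_I\le\gamma^I+H(\lambda+2\xi)\le\eta+H\lambda$, which is (4). □

**Corollary 5** *Within the same time bound, and with probability at least $1-p$, one can construct a randomized policy $\pi$ such that for every partition $\Pi$,*

$$V^\pi\ge V^*-2H\operatorname{err}(\Pi)-2H^2\lambda_d(\Pi)-\eta.$$

*The policy takes polynomial time per step. It is $(2\varepsilon H^2+\eta)$-optimal if $V^*$ varies by at most ε on each block of some partition of width $d$. In particular, it is $\eta$-optimal if $V^*$ is a decision tree of depth $d$.*

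**Proof.** Apply Theorem 4 with accuracy $\eta'=\eta/(4H)$. At state $s$, the policy estimates all the numbers $Q_v(s,a)$ from fresh samples, with expected maximum error at most $\eta'$. It takes an action with the largest estimate.

Fix $\Pi$, and put $\lambda=\lambda_d(\Pi)$ and $e=\operatorname{err}(\Pi)+\eta'+H\lambda$. On covered states, $|v-V^*|\le e$. Since $e\ge H\lambda$, we have at all states

$$|Q_v-Q_{V^*}|\le\gamma(e+\lambda)\le e.$$

So the chosen action $a$ satisfies $\mathbb E\,Q_{V^*}(s,a)\ge V^*(s)-2e-2\eta'$. Summing this loss with discounting gives $V^\pi\ge V^*-H(2e+2\eta')$, which is the stated bound. The special cases follow from Proposition 1. □

When the network is noisy, long conjunctions are rarely entered. It is then the number of conjunctions that matters, rather than their length.

**Corollary 6** *Given a δ-noisy factored MDP and an integer $m$, one can construct a policy in time $\operatorname{poly}(|M|,\log(1/p))\cdot(2mH/\eta)^{O(1/\delta)}$ with the following property. With probability at least $1-p$, it is $(2H\operatorname{err}(\Pi)+\eta)$-optimal for every partition $\Pi$ whose blocks are unions of at most $m$ cells in total. In particular, it is $\eta$-optimal if $V^*$ is a decision tree with at most $m$ leaves, of any depth.*

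**Proof.** Fix a state, an action and a cell of codimension $w$. Order the fluents of the next state topologically. By Gaussian elimination, we may assume that the $w$ equations of the cell have distinct last variables. When the last variable of an equation is sampled, the equation holds with conditional probability at most $1-\delta$. So the cell is entered with probability at most $(1-\delta)^w$.

Every uncovered state lies in one of the $m$ cells that has codimension greater than $d$. Thus $\lambda_d(\Pi)\le me^{-\delta d}$. Apply Corollary 5 with accuracy $\eta/2$ and $d=\lceil\delta^{-1}\ln(4mH^2/\eta)\rceil$. □

Remark: These results are consistent with the hardness of testing, because the algorithm never certifies that a good partition exists. Three limitations should be noted. The quantity $\operatorname{err}(\Pi)$ refers to all states, including unreachable ones. The bound for policies is larger by a factor of $2H$ than the bound for values. Finally, the polynomials have high degree, and we have not tried to optimize them.

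## Constructing the Aggregate Model

Theorem 4 produces values rather than a model. When a homogeneous partition of small width exists, the same fitting step also lets us carry out block splitting in the manner of Dean and Givan.

**Theorem 7** *Suppose $M$ has an ε-homogeneous partition $\Pi$ of width $d$ with $k$ blocks, where $\varepsilon>0$. Given only $M$, $d$ and ε, one can construct, with probability at least $1-p$,*

1. *a circuit computing a coarsening $\Pi'$ of $\Pi$, and*
2. *a BMDP on $\Pi'$ with exact rewards and with transition intervals of length at most $6k\varepsilon$.*

*The time is polynomial in $|M|$, $1/\varepsilon$, $2^d$ and $\log(1/p)$.*

**Proof.** Every block of $\Pi$ contains at least a $2^{-d}$ fraction of the states. So a set $W$ of $\lceil 2^d\ln(2^{d+1}/p)\rceil$ uniformly random states meets every block with probability at least $1-p/2$. Assume that it does.

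Let $\Pi'$ initially be the partition by rewards. We maintain that $\Pi'$ is a coarsening of $\Pi$, so its blocks can be listed by their representatives in $W$.

In each round, for every action $a$ and block $B$ of $\Pi'$, apply Lemma 3 to $h=T(\cdot,a,B)$ with $\xi=\varepsilon/3$. Sampling successors provides the estimator. Since $B$ is a union of blocks of $\Pi$, the function $h$ varies by at most ε on each block of $\Pi$. By (3), the resulting circuit $v$ satisfies

$$|v(s)-v(w)|\le2\varepsilon\quad\text{and}\quad|h(s)-v(w)|\le2\varepsilon\qquad\text{whenever }\Pi(s)=\Pi(w). \tag{5}$$

For each block $A$ of $\Pi'$, sort the values of $v$ on $W\cap A$. If two consecutive values differ by more than $4\varepsilon$, split $A$ by comparing $v$ with their midpoint, and start a new round. By (5), this split cuts no block of $\Pi$. So there are at most $k-1<2^d$ splits. Each adds one circuit of fixed polynomial size to the description of $\Pi'$.

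Suppose no split is possible, and fix $A$, $a$ and $B$. The values of $v$ on $W\cap A$ lie in at most $k$ intervals of length $2\varepsilon$, and consecutive values differ by at most $4\varepsilon$. Their range therefore has length at most $6k\varepsilon-4\varepsilon$. Extend this range by $2\varepsilon$ on each side and intersect it with $[0,1]$. By (5), the resulting interval contains $T(s,a,B)$ for every $s\in A$.

Lemma 3 is used at most $4^d|\mathcal A|$ times. We divide the remaining failure probability $p/2$ among these uses. □

## Hardness Beyond Logarithmic Width

A standard encoding of satisfiability shows that the restrictions in Corollaries 5 and 6 are needed.

**Proposition 8** *Consider randomized algorithms that find a $1/4$-optimal policy for a factored MDP, where the time bound also applies to each step of the policy.*

1. *Under the promise that $V^*$ is a decision tree of depth $d$, time $2^{o(d)}\operatorname{poly}(|M|,H)$ is impossible unless the randomized exponential time hypothesis fails.*
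2. *Under the promise that $V^*$ is a decision tree with $m$ leaves, time $\operatorname{poly}(m,|M|,H)$ is impossible unless* NP = RP.

**Proof.** Let $\phi$ be a CNF formula on $N$ variables. A state consists of a binary counter $j$ and a string $x\in\{0,1\}^N$. If $j<N$, action $b\in\{0,1\}$ sets $x_{j+1}=b$ and increments $j$. All other states are absorbing. The reward is 1 if $j=N$ and $x$ satisfies $\phi$, and 0 otherwise. Let $\gamma=1-1/(2N)$.

If $j\le N$ and $x_1\cdots x_j$ extends to a satisfying assignment, then $V^*(j,x)=\gamma^{N-j}\ge1/2$. Otherwise $V^*(j,x)=0$. So if $\phi$ is satisfiable, a $1/4$-optimal policy started at $j=0$ produces a satisfying assignment with probability at least $1/4$.

Every function of the state is a decision tree of depth $N+O(\log N)$. Taking $\phi$ to be a 3CNF formula proves the first claim.

If $\phi$ has at most one satisfying assignment, then $V^*$ is a tree with $O(N^2)$ leaves. The tree reads the counter and then compares the prefix with that assignment. The second claim follows because satisfiability under this promise is NP-hard under randomized reductions (Valiant & Vazirani 1986). □

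## Localness of Small Partitions

Goldsmith and Sloan ask whether localness, meaning few parents per fluent, is necessary or sufficient for small partitions. Taken literally it is neither, as the examples below show. In noisy networks, however, a form of localness is forced on the *partition*.

Throughout this section, $M$ is δ-noisy and has asynchronous degree $\Delta$, and $L=\delta^{-\Delta}$. Synchronous arcs are unrestricted, so a single transition can perform a global computation on the state. We write $s^i$ for $s$ with fluent $i$ flipped, and $s^J$ for $s$ with all the fluents in $J$ flipped.

**Lemma 9** *Let $g=T(\cdot,a,U)$ for any set $U$ of states. Suppose $g$ varies by at most $\rho\in(0,1]$ on a subcube $C$. Let $s\in C$ and $c>0$. Then the number of fluents $i$ with $s^i\in C$ and $g(s^i)\ge g(s)+c$ is at most*

$$\Delta^2\bigl(16Lb^2\rho/c\bigr)^2,\qquad\text{where } b=\lceil\log_2(3/\rho)\rceil.$$

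**Proof.** Assume there is at least one such fluent. Each fluent shares a child with at most $\Delta(\Delta-1)$ others. So we can choose a set $I$ containing at least a $1/\Delta^2$ fraction of the fluents in question, no two of which share a child. Let $\nu=|I|$.

Let $t$ be distributed according to $T(s,a,\cdot)$. For $i\in I$, define

$$Z_i(t)=\frac{T(s^i,a,t)}{T(s,a,t)}-1.$$

Flipping $i$ changes at most $\Delta$ factors of the transition probability, so $|Z_i|\le L$. Different members of $I$ change different factors. Hence, for $J\subseteq I$,

$$T(s^J,a,t)=T(s,a,t)\prod_{i\in J}(1+Z_i(t)).$$

Let $J$ contain each member of $I$ independently with probability $x\in[0,1]$. Averaging over $J$ gives

$$\mathbb E_t\prod_{i\in I}(1+xZ_i)=1,\qquad \mathbb E_t\Bigl[\mathbf 1_U(t)\prod_{i\in I}(1+xZ_i)\Bigr]=\mathbb E_J\,g(s^J). \tag{6}$$

The first equation is a polynomial identity, so it holds for all real $x$. Define the polynomial

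$$P(z)=\mathbb E_t\Bigl[\mathbf 1_U(t)\prod_{i\in I}(1+zZ_i)\Bigr]-g(s).$$

Every $s^J$ lies in $C$, so $|P|\le\rho$ on $[0,1]$. Also $P'(0)=\sum_{i\in I}(g(s^i)-g(s))\ge\nu c$.

Let $\zeta=1/(2L\sqrt\nu)$. For a complex number $z$ with $|z|\le\zeta$ and real part $x$, we have $1+xZ_i\ge1/2$ and

$$|1+zZ_i|^2\le(1+xZ_i)^2+\zeta^2L^2\le(1+xZ_i)^2(1+1/\nu).$$

The first equation of (6) then gives $|P(z)|\le(1+1/\nu)^{\nu/2}+1<3$. By Cauchy's estimate, the coefficient of $z^j$ in $P$ has absolute value at most $3\zeta^{-j}$.

Truncate $P$ at degree $b$. On $[0,\zeta/2]$, this changes its value by at most $3\cdot2^{-b}\le\rho$. So the truncation is bounded by $2\rho$ there, and it has the same derivative at 0 as $P$. Markov's inequality gives

$$\nu c\le 8b^2\rho/\zeta=16Lb^2\rho\sqrt\nu.$$

Thus $\nu\le(16Lb^2\rho/c)^2$. □

**Theorem 10** *Let $M$ be δ-noisy with asynchronous degree $\Delta$, and let $0<\varepsilon\le1/2$. Let $\Pi$ be any ε-homogeneous partition with $k$ blocks, with no bound on the length of its description. Then there is a decision tree computing a coarsening $\Pi^\circ$ of $\Pi$ such that*

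1. *the depth is polynomial in $k$, $\log(1/\varepsilon)$ and $\delta^{-\Delta}$, independently of $n$, and*
2. *the common refinement of $\Pi^\circ$ and the partition by rewards has at most $k$ blocks and is $3k\varepsilon$-homogeneous.*

**Proof.** Define the distance between states $s$ and $s'$ to be the maximum of $|T(s,a,U)-T(s',a,U)|$ over actions $a$ and unions $U$ of blocks of $\Pi$. This is a pseudometric in which each block has diameter at most ε.

Link two blocks if they contain states at distance at most $2\varepsilon$. Let $\Pi^\circ$ consist of the unions of the connected components, which we call *clusters*. A cluster made of $k'$ blocks has diameter at most $3k'\varepsilon$. The common refinement in the statement is a coarsening of $\Pi$, so the second claim follows.

It remains to compute the cluster of a state by a shallow tree. Let $C$ be a subcube that meets at least two clusters, and let $\rho$ be its diameter. Divide the clusters that meet $C$ into two nonempty groups. Choose the division that maximizes the least distance $c$ between states of $C$ in opposite groups. Then $\rho\ge c>2\varepsilon$.

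Join two of these clusters when they have states in $C$ at distance at most $c$. The resulting graph is connected, since otherwise one of its components would give a better division. Therefore

$$\rho\le3k\varepsilon+kc\le5kc/2.$$

Let $f:C\to\{0,1\}$ indicate the group of a state. Fix $s\in C$ and a block $B$ of $\Pi$ in the group opposite to $s$. Suppose some neighbor $s^{i_0}$ lies in $B\cap C$. Complementing $U$ if necessary, we can choose an action $a$ and a union $U$ of blocks with

$$T(s^{i_0},a,U)\ge T(s,a,U)+c.$$

By homogeneity, every neighbor $s^i\in B\cap C$ satisfies the same inequality with $c-\varepsilon\ge c/2$ in place of $c$. The function $T(\cdot,a,U)$ varies by at most $\rho$ on $C$. So Lemma 9 bounds the number of these neighbors. Summing over $B$, the sensitivity of $f$ is at most

$$S=k\Delta^2\bigl(80kL\lceil\log_2(2/\varepsilon)\rceil^2\bigr)^2.$$

By the sensitivity theorem, $f$ has a decision tree of depth at most $2S^8$. Each of its leaves is a subcube that meets fewer clusters than $C$ does. Starting from $C=\mathcal S$ and repeating the construction at the leaves, we obtain a tree for $\Pi^\circ$ of depth at most $2kS^8$. Since $\Delta\le L$, this is polynomial in the stated parameters. □

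Suppose that, in addition, the rewards are computed by a decision tree of depth $d_0$. Then the new partition has width at most $d_0+2kS^8$, and Theorems 4 and 7 apply to it.

Remark: The dependence on the parameters has the right form. Consider a network with one action and fluents $x_1,\dots,x_N,y_1,\dots,y_N,z$, where $N$ is a power of two.

- Each new $x_i$ is a fair coin.
- Each new $y_i$ is the old $x_i$, flipped with probability $1/4$.
- The new $z$ is 1 with probability $1/4+F(y)/2$, where $F$ is evaluated on the new $y$.

The reward is $z$. Here $\delta=1/4$ and $\Delta=1$. Let $g(x)$ be the probability that the new $z$ is 1. Grouping states by $z$ and by intervals of length ε for $g(x)$ gives an ε-homogeneous partition. Conversely, $g$ varies by at most ε on each block of any ε-homogeneous partition.

If $F$ is parity, then four blocks are exactly homogeneous, and flipping any $x_i$ changes $g$ by $2^{-N-1}$. So depth $\Omega(\log(1/\varepsilon))$ can be necessary.

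If $F$ is the mean, then $g(x)=3/8+\sum_ix_i/(4N)$. Now $k=2(N+1)$ blocks are exactly homogeneous, and any tolerance below $1/(4N)$ requires depth $N=\Omega(k)$. For each even $k$, the same network also has a $1/(2k)$-homogeneous partition with at most $k$ blocks, while tolerance $1/8$ requires depth $N/2$. So the tolerance $3k\varepsilon$ cannot be improved to $k\varepsilon/4$.

The parity example has a fluent with $N$ parents, so localness of the network is not necessary for a small partition. Nor is it sufficient. Let each new $x_i$ be the old $x_{i+1}$ flipped with probability $1/4$, let the new $x_n$ be a fair coin, and let the reward be $x_1$. For $\varepsilon<1/2$, an ε-homogeneous partition that determines $x_i$ must also determine $x_{i+1}$. It therefore has $2^n$ blocks.

## Other Approaches

Structured dynamic programming represents each iterate by a tree or a decision diagram (Boutilier, Dearden, & Goldszmidt 2000; Hoey *et al.* 1999). Its cost depends on the sizes of all the iterates. Sparse sampling needs no structure, but takes time exponential in the horizon (Kearns, Mansour, & Ng 2002). For tabular MDPs, Even-Dar and Mansour (2003) give a bicriteria approximation of the smallest homogeneous partition. The relaxation of ε in Theorems 7 and 10 is in the same spirit.

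Fitted value iteration is known to be stable when the fitting step does not expand the maximum norm (Gordon 1995; Tsitsiklis & Van Roy 1996). In that work the features are supplied in advance. Max-plus methods obtain such fitting steps from maxima and minima over a dictionary of functions (Akian, Gaubert, & Lakhoua 2008; Bach 2019). Up to the ξ terms, inequality (3) places our circuit between the lower and upper max-plus projections for the dictionary of all cells of codimension at most $d$. The error recursion in Theorem 4 is the usual one for these methods. What we add is a way to carry it out without enumerating the dictionary or optimizing over the states of a cell.

Two results on unknown partitions are closest to ours. Xie and Jiang (2021) use piecewise constant projections to select an optimal action-value function from a class, assuming realizability and sufficiently exploratory data. Their procedure compares pairs of candidates, and the number of trees of depth $d$ is doubly exponential in $d$. Golowich, Moitra, and Rohatgi (2024) solve block MDPs whose decoder is a tree of depth $d$, with running time $n^{O(d)}$. They work in the harder online setting, but require the rewards and dynamics to factor through the tree. We know of no earlier polynomial-time guarantee that assumes only that the optimal value function is a tree of logarithmic depth. For comparison, when optimal values are assumed only to be linear in known features, planning is hard unless NP = RP (Kane *et al.* 2022).

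Kushilevitz and Mansour (1993) use Fourier search to learn functions that are themselves trees with parity tests. Gopalan, Kalai, and Klivans (2008) combine it with repeated thresholding of sparse Fourier vectors to compete with the best tree in average error. DECODE uses similar operations, arranged as an alternating projection, to obtain the pointwise guarantee that value iteration needs. The use of Markov's inequality to bound sensitivity in Lemma 9 follows the polynomial method of Nisan and Szegedy (1994).
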